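# Non-linear System Identification Without Fading Memory Via Backward Local Fitting

Claude

*Autonomous unpublished manuscript*

## Abstract

The best possible accuracy of a simulation model is determined for smooth non-linear state-space systems that need be neither contracting nor observable. A model is built by one sweep of local least squares fits, using noisy experiments with known initial states. The sweep takes polynomial time and needs no initial guess. The dynamics may amplify its bias, but its variance grows only polynomially with the simulation horizon, even for chaotic systems.

Let the system have smoothness $s$ in $n$ arguments, and let a state perturbation of size $\delta$ cause a mean square output error of order at most $e^{\lambda k}\delta^\kappa$ after $k$ steps. With $N$ experiments, the min-max mean square error at horizon $\tau\log N$ decays with the exponent $(\kappa s-n\lambda\tau)_+/(\kappa s+n)$, and the sweep attains it. An excitation condition is used when $s>1$. Recursive use of one-step estimates gives a strictly smaller exponent whenever this one is positive, except in the classical case $\kappa=2$, $\lambda=0$.

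For systems that forget their initial state on average, the optimal exponent from a single record is shown to be $\kappa s/(\kappa s+n)$.

## 1 Introduction

Non-linear models are often estimated one step at a time and then judged by simulation. In Direct Weight Optimization (DWO), Roll et al. (2004) estimate a predictor function by a local min-max method that is free of local minima. Their theory concerns one function value, while all their examples evaluate a recursive simulation. This paper asks for the corresponding theory of the simulation itself. What is its min-max error, and can that error be reached without a search that may get stuck?

For a contracting system, uniformly small one-step errors give comparable simulation errors. Without fading memory (Boyd and Chua, 1985) they may be greatly amplified. Minimizing the simulation error directly is then difficult, since the Lipschitz constant of the criterion can grow exponentially with the horizon (Ribeiro et al., 2020).

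We obtain the following:

- A polynomial-time method with a finite-sample simulation error bound, which requires neither stability nor observability.
- Matching lower bounds, which give the optimal exponents for contracting, intermittently unstable and chaotic systems.
- A proof that no method based on short experiments, including recursive use of DWO, reaches these exponents outside the classical case.

Among earlier results, Tobenkin et al. (2017) minimize convex upper bounds on the simulation error over stable models. Ziemann et al. (2022) give nonparametric rates for the one-step error with a measured state. Dogariu et al. (2025) treat one-step prediction for nonexpansive systems with a hidden state, and Sun et al. (2016) learn filters by a forward sequence of regressions. We know of no earlier determination of the exponents above, apart from the classical regression exponent (Stone, 1982).

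Several ingredients are borrowed. Fitting one stage at a time, last stage first, is the idea of policy search by dynamic programming (Bagnell et al., 2003). Added noise was used to compare state distributions by Block et al. (2023). That chaotic sensitivity is informative about parameters is discussed by Berliner (1991), and the index $\kappa$ is related to the tail index of Kesten (1973).

Sections 2–4 introduce the models, the criterion and the system classes. The method and its error bound are given in Section 5, and optimality is studied in Section 6. Section 7 contains two examples.

## 2 Simulation Models

Let $X=[0,1]^d$, $U=[0,1]^p$ and $n=d+p$, with $d,p\ge1$. The system is

$$x(t+1)=f(x(t),u(t)),\qquad y(t)=h(x(t))+e(t) \tag{1}$$

where $f:X\times U\to X$ and $h:X\to[-1,1]$ are unknown. The inputs are i.i.d. with an arbitrary, unknown law $\mu$. The noise is i.i.d. $N(0,\sigma^2)$, $\sigma>0$, and independent of everything else.

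Both functions have smoothness $s\ge1$ with constant $L\ge 1$. This means that their derivatives of order less than $s$ are bounded by $L$, and that those of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$. Thus $s=1$ gives Lipschitz systems, and $s=2$ gives the Lipschitz gradients of Roll et al. (2004).

The noise-free output after $k$ steps from the state $\xi$ is given by

$$Q_0=h,\qquad Q_k(\xi;u_0,\dots,u_{k-1})=Q_{k-1}\big(f(\xi,u_0);u_1,\dots,u_{k-1}\big) \tag{2}$$

We abbreviate it as $Q_k(\xi;u)$. A *simulation model* for the horizon $T\ge1$ is an estimate of $Q_T$.

## 3 The Problem Formulation

### 3.1 What data are available?

Two kinds of data will be considered.

1. *Experiments.* There are $N$ independent runs of length $T$. In each, $x(0)$ is known and uniformly distributed on $X$. After that, only $u$ and $y$ are recorded.
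2. *A single record.* There are $N$ consecutive input-output pairs, and the initial state is unknown.

A run of length one with all states measured in noise gives a noisy value of $f$ at a known regressor, which is the setting of the DWO theory. Longer runs are its multi-step counterpart. They need no state sensor: the coordinates of a hidden state are arbitrary, so a reproducible start-up procedure suffices if its $d$ settings form smooth coordinates for the state space.

### 3.2 How should a simulation model be judged?

A validation run has fresh inputs and an initial state with some law $\nu$, not necessarily uniform. The mean square error (MSE) of a model $\hat Q$ is

$$R=E\big|\hat Q(x(0);u)-Q_T(x(0);u)\big|^2 \tag{3}$$

The expectation includes the estimation data and any randomization.

The classes below are indexed by $L$. Their *optimal exponent* is the supremum of all $\beta\ge0$ such that, for every $L$, some estimator has worst-case MSE $O(N^{-\beta})$.

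## 4 Some System Classes

### 4.1 Sensitivity in place of stability

Let $0<\kappa\le2$ and $S\ge1$ satisfy

$$E|Q_k(\xi;u)-Q_k(\xi';u)|^2\le S|\xi-\xi'|^\kappa,\qquad \xi,\xi'\in X,\quad 0\le k\le T \tag{4}$$

This is no restriction, since every system (1) satisfies (4) with $S$ exponential in $T$. An index $\kappa<2$ describes intermittent amplification: a perturbation $\delta$ may become macroscopic with probability of order $\delta^\kappa$.

### 4.2 Excitation

Let $\nu_t$ be the law of $x(t)$ in the validation run. To exploit smoothness $s>1$, we fix $0<\alpha\le\min(s-1,1/2)$ and require densities with

$$\nu_t(\xi')\le(1+L|\xi-\xi'|^\alpha)\,\nu_t(\xi)+L|\xi-\xi'|^{2s},\qquad \xi,\xi'\in X,\quad 0\le t\le T \tag{5}$$

Nothing is required when $s=1$.

The inequality is preserved under mixtures. For large $L$, it holds for every density of the form

$$a(\xi)\,b(\xi)^{4s} \tag{6}$$

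where $a$ is $\alpha$-Hölder and bounded away from zero, and $b\ge0$ is Lipschitz. Indeed, put $\zeta=|\xi-\xi'|$. If $b(\xi)\ge\sqrt\zeta$, then $b(\xi')\le(1+C\sqrt\zeta)b(\xi)$. Otherwise $b(\xi')^{4s}\le C\zeta^{2s}$. In particular, the densities may vanish on parts of $X$.

### 4.3 Two classes

For $\lambda\ge0$, the class $\mathcal S(\kappa,\lambda)$ consists of all $(f,h,\mu,\nu)$ that satisfy (4) with $Le^{\lambda k}$ in place of $S$, and also (5) if $s>1$.

The class $\mathcal F(\kappa)$ has no excitation condition. It consists of all $(f,h,\mu)$ with

$$E|Q_k(\xi;u)-Q_k(\xi';u)|^2\le L\min\{|\xi-\xi'|^\kappa,\ e^{-k/L}\},\qquad k\ge0 \tag{7}$$

For such a system, $Q_k(\xi;u(-k),\dots,u(-1))$ converges in mean square to a steady-state output $y_\infty$ that does not depend on $\xi$.

Suppose that a system contracts on average, that is, $E\log\operatorname{Lip}f(\cdot,u)<0$ (Diaconis and Freedman, 1999). Then $E[\operatorname{Lip}f(\cdot,u)^\kappa]<1$ for small $\kappa$, so the system belongs to $\mathcal F(\kappa)$ for large $L$.

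## 5 Backward Local Fitting

### 5.1 The algorithm

Choose a bandwidth $r$ such that $1/r\ge2$ is an integer. Divide $X$ and $X\times U$ into cubes of side $r$, called *cells*.

Let $\mathcal P$ be the set of polynomials of degree less than $s$, in the displacement from a corner of the cell, whose coefficients are multiples of $r^s$ of modulus at most $L+1$. Then $\log|\mathcal P|\le C\log(1/r)$. By Taylor's formula, on each cell every component of $f$ is within $Cr^s$ of a member of $\mathcal P$. The same holds for $h$, with polynomials in the state alone.

Let $\Pi:\mathbb R^d\to X$ replace each coordinate by its distance to the nearest even integer. This folding is 1-Lipschitz and equals the identity on $X$. Put

$$\varepsilon=Tr^s$$

and draw independent $z_0,\dots,z_T\in\mathbb R^d$, whose components are independent with density $e^{-|z|}/2$. Split the experiments into groups $0,\dots,T$, each of size $N_0=\lfloor N/(T+1)\rfloor$.

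1. On each cell of $X$, fit a member of $\mathcal P$, clipped to $[-1,1]$, to the outputs $y(0)$ of group 0 by least squares. This gives $\hat Q_0$.

2. For $k=1,\dots,T$ and each cell of $X\times U$, take the experiments of group $k$ with $(x(0),u(0))$ in that cell. Among the functions

$$G_P(\xi;u)=\hat Q_{k-1}\big(\Pi(P(\xi,u_0)+\varepsilon z_k);u_1,\dots,u_{k-1}\big),\qquad P\in\mathcal P^d \tag{8}$$

   choose the best least squares fit to their outputs $y(k)$. This defines $\hat Q_k$ on the cell.

3. Return $\hat Q(\xi;u)=\hat Q_T(\Pi(\xi+\varepsilon z_0);u)$.

Ties are broken in a fixed order. Each stage puts one new transition in front of the model already built. The cells are fitted separately, so exhaustive search finds every minimum exactly, with $O(NT|\mathcal P|^d+Tr^{-n})$ operations in total. This is polynomial in $N$, $T$ and $1/r$.

### 5.2 The error bound

**Theorem 1.** *Let $N\ge T+1$ and let (4) hold. If $s>1$, assume also (5) and $T\le r^{-\alpha}$. Then backward local fitting satisfies*

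$$R\le CT^4\left(S\,r^{\kappa s}+\frac{\log(1/r)}{N r^{n}}\right) \tag{9}$$

*where $C$ depends only on $d,p,s,L$ and $\sigma$.*

*Remark 1.* The sensitivity $S$ multiplies only the bias term. Apart from $T^4$ and a logarithm, the second term is the variance of an ordinary regression on $n$ variables, although $Q_T$ has $d+pT$ arguments. For $s=1$ the bound holds for every $\nu$, and hence at every initial state.

We first prove a standard inequality for least squares over a finite set (cf. Barron, 1991). It is essential here that its leading constant is close to one.

**Lemma 1.** *Let $(Z_i,Y_i)$, $i\le N_0$, be i.i.d. with $Y=Q(Z)+e$, where $|Q|\le1$ and $e\sim N(0,\sigma^2)$ is independent of $Z$. Let $\mathcal G$ be a finite set of functions bounded by one, and let $c$ be a fixed set. Let $\hat G\in\mathcal G$ minimize $\sum_{Z_i\in c}(Y_i-G(Z_i))^2$, and put $V(G)=E[1_c(Z)(G(Z)-Q(Z))^2]$. Then, for every $m\ge1$,*

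$$EV(\hat G)\le\Big(1+\frac1m\Big)\min_{G\in\mathcal G}V(G)+\frac{8(1+\sigma^2)m\log|\mathcal G|}{N_0} \tag{10}$$

*Proof.* With $D=1_c(G-Q)$, the excess loss of one observation is $\ell_G=D^2-2eD$, and $E\ell_G=V(G)$. Let $\theta=1/(4(1+\sigma^2)m)$. Since $|D|\le2$,

$$Ee^{-\theta\ell_G}=Ee^{-(\theta-2\sigma^2\theta^2)D^2}\le1-\big(\theta-2(1+\sigma^2)\theta^2\big)V(G)\le e^{-\theta(1-1/(2m))V(G)}$$

Let $\bar\ell_G$ be the sample mean of the excess loss. Independence, summation over $\mathcal G$ and Jensen's inequality give

$$E\max_G\Big[\Big(1-\frac1{2m}\Big)V(G)-\bar\ell_G\Big]\le\frac{\log|\mathcal G|}{\theta N_0}$$

Since $E\bar\ell_{\hat G}\le\min_GV(G)$, (10) follows. □

*Proof of Theorem 1.*

**The added noise.** For $a\in\mathbb R^d$, the point $\Pi(a+\varepsilon z_k)$ has the density

$$K(a,\xi)=\prod_{i=1}^d\frac1{2\varepsilon}\sum_{j\in\mathbb Z}\Big(e^{-|\xi_i-a_i+2j|/\varepsilon}+e^{-|\xi_i+a_i+2j|/\varepsilon}\Big),\qquad\xi\in X$$

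This kernel is symmetric, and

$$K(a',\xi')\le e^{(\|a-a'\|_1+\|\xi-\xi'\|_1)/\varepsilon}K(a,\xi) \tag{11}$$

For a law $q$ on $X$, let $Kq$ be the density $\int K(a,\cdot)\,q(da)$. Let $Fq$ be the law of $f(\xi,u_0)$ for independent $\xi\sim q$ and $u_0\sim\mu$. Define

$$D_k(\xi)=E|\hat Q_k(\xi;u)-Q_k(\xi;u)|^2\le4,\qquad D_k[q]=\int D_k\,dq$$

where the expectation includes the data and the $z_j$. Put

$$\Delta=TS\varepsilon^\kappa+r^{2s}+\frac{T^2\log(1/r)}{Nr^n}$$

Call a probability density $q$ *flat* if, on every cell of $X$,

$$q\le(1+C_0/T)\inf_{\text{cell}}q+C_0r^{2s} \tag{12}$$

Here $C_0$ is a sufficiently large constant depending on $d,s,L$.

**One stage.** We claim that every flat $q$ satisfies

$$D_0[q]\le C\Delta,\qquad D_k[q]\le(1+C/T)\,D_{k-1}[KFq]+C\Delta\quad(1\le k\le T) \tag{13}$$

Choose deterministically, cell by cell, a $P^*\in\mathcal P^d$ with $|P^*-f|\le Cr^s$. Condition on the groups $0,\dots,k-1$ and on $z_1,\dots,z_k$. The candidates (8) are then fixed, so Lemma 1 applies on each cell $c$ with $m=T$.

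Multiply its conclusion by $q_c$, the infimum of $q$ over the state part of $c$, and sum over the cells. Since $q$ integrates to one, $\sum_cq_c\le r^{-n}$. The experiments have uniform initial states, and $N_0\ge N/(4T)$. Using (12) on the left and $q_c\le q$ on the right, we obtain

$$D_k[q]\le(1+C/T)\,E|G_{P^*}(\xi;u)-Q_k(\xi;u)|^2+C\Delta,\qquad\xi\sim q \tag{14}$$

The same argument at stage 0, where the approximation error is at most $Cr^s$, gives $D_0[q]\le C\Delta$.

Write $a=\Pi(P^*(\xi,u_0)+\varepsilon z_k)$ and $u'=(u_1,\dots,u_{k-1})$. By (2),

$$G_{P^*}-Q_k=\big[\hat Q_{k-1}(a;u')-Q_{k-1}(a;u')\big]+\big[Q_{k-1}(a;u')-Q_{k-1}(f(\xi,u_0);u')\big]$$

The triple $(\xi,u_0,z_k)$ is independent of $(\hat Q_{k-1},u')$. The first bracket therefore has mean square $ED_{k-1}(a)$. By (11) and $r^s/\varepsilon=1/T$, the density of $a$ is at most $e^{C/T}KFq$. Hence

$$ED_{k-1}(a)\le e^{C/T}D_{k-1}[KFq]$$

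Moreover, $|a-f(\xi,u_0)|\le Cr^s+\varepsilon|z_k|$. By (4), the second bracket has mean square at most $CS\varepsilon^\kappa$. Inserting these bounds in (14), with $(v+w)^2\le(1+1/T)v^2+(1+T)w^2$, proves (13).

**Iteration for $s=1$.** Here $\varepsilon=Tr$. By (11), every density $Kq$ varies by a factor of at most $e^{d/T}$ on a cell, and is thus flat. Apply (13) along the sequence $q_0=K\nu$, $q_{t+1}=KFq_t$. Since $(1+C/T)^T\le e^C$, this gives

$$D_T[K\nu]\le CT\Delta \tag{15}$$

**Iteration for $s>1$.** Each $\nu_t$ is flat, by (5) and $r^\alpha\le1/T$. Also $\varepsilon\le r^{s-\alpha}\le r$. The symmetry of $K$ and (5) give

$$K\nu_t(\xi)=E\,\nu_t(\Pi(\xi+\varepsilon z_0))\le(1+C/T)\nu_t(\xi)+Cr^{2s} \tag{16}$$

Since $F\nu_t=\nu_{t+1}$, (13) and (16) imply

$$D_k[\nu_{T-k}]\le(1+C/T)D_{k-1}[\nu_{T-k+1}]+C\Delta$$

Iterating, and using (16) once more with $t=0$, we again obtain (15).

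Finally, (4) bounds the effect of perturbing the initial state in step 3, so that $R\le2D_T[K\nu]+CS\varepsilon^\kappa\le CT\Delta$. Since $\varepsilon=Tr^s$, $\kappa\le2$ and $S\ge1$, this is (9). □

## 6 Optimality Properties

### 6.1 Long and short experiments

**Theorem 2.** *Let $T=\lceil\tau\log N\rceil$ with $\tau>0$, and consider the class $\mathcal S(\kappa,\lambda)$.*

*(a) With $N$ experiments of length $T$, the optimal exponent is*

$$\beta^*=\frac{(\kappa s-n\lambda\tau)_+}{\kappa s+n} \tag{17}$$

*Backward local fitting attains $R\le C(\log N)^5N^{-\beta^*}$ in polynomial time.*

*(b) With $N$ experiments of length $o(\log N)$, the optimal exponent is at most*

$$\Big(\frac{\kappa s}{2s+n}-\lambda\tau\Big)_+ \tag{18}$$

*This holds even if all state components are measured in independent Gaussian noise.*

*Remark 2.* Part (b) covers every method that works from noisy values of $f$ at randomly drawn, known regressors, whatever its weights or bandwidth. The improvement in (a) has a simple source. The input sequences that amplify a model error during validation also make that error visible above the noise during estimation.

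*Proof.* For the upper bound, take $1/r=\lceil N^{(1+\lambda\tau)/(\kappa s+n)}\rceil$ and $S=Le^{\lambda T}$ in Theorem 1. The condition $T\le r^{-\alpha}$ holds for large $N$.

For the lower bounds we use two facts from Tsybakov (2009, Lemma 2.9 and Theorem 2.5):

- For $M\ge8$, the set $\{0,1\}^M$ contains $0$ and at least $2^{M/8}$ further vectors, all at mutual Hamming distance at least $M/8$.
- Suppose that hypotheses $0,\dots,H$, with $H\ge2$, have targets at mutual squared distance at least $v$. If their data laws satisfy $\mathrm{KL}(P_j,P_0)\le(\log H)/10$, then every estimator has worst-case MSE at least $cv$, for an absolute $c>0$.

**The systems.** Fix a small $\eta>0$, on which the constants below may depend. Let $\gamma_0=s(1+\lambda\tau)/(\kappa s+n)$ in case (a), and $\gamma_0=s/(2s+n)$ in case (b). Put

$$\gamma=\max(\gamma_0,\lambda\tau/\kappa)+\eta,\qquad A=e^{\gamma/\tau},\qquad\rho=e^{\lambda-\eta}A^{-\kappa}<1$$

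Then $A^T$ is of order $N^\gamma$.

Let $\Lambda$ be a smooth 1-periodic function with $|\Lambda|,|\Lambda'|\le1$, obtained by rounding the corners of a triangular wave. With sufficiently narrow corners, there are $c_0>0$ and a periodic union of intervals $Z$, of measure at least $e^{-\eta}$ per period, such that $\Lambda$ is affine with slope $\pm1$ within distance $c_0$ of each point of $Z$. Choose disjoint closed intervals $J,J'\subset(-1/2,1/2)$ with $J\subset Z$.

In this proof, subscripts on $x$ and $u$ denote components. Let $u_1=3j+w$, where $j\in\{0,1\}$ equals 1 with probability $\rho$, and $w$ is independent of $j$ with density

$$\phi(w)=\frac{(1-|w|)_+^{4s}}{\sum_{i\in\mathbb Z}(1-|w+i|)_+^{4s}} \tag{19}$$

Then $w$ is uniform modulo one, and $\phi^{1/(4s)}$ is Lipschitz. The other input components are independent and uniform on $[0,1]$. Consider

$$x_1(t+1)=\begin{cases}w(t)+g(x(t),u(t)),&j(t)=0\\ w(t)+A\Lambda(x_1(t)),&j(t)=1\end{cases}\qquad x_{i+1}(t+1)=x_i(t) \tag{20}$$

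The two cases are joined by a smooth cutoff in the gap $1<u_1<2$. With $B=A+3$, take the state space $[-B,B]^d$, the output $h=x_1/B$, and $\nu$ uniform. Rescaling to unit cubes changes only constants.

Place $M$ disjoint cubes of side $A^{-T/s}$ in the box $\mathcal B=(J')^d\times J\times[0,1]^{p-1}$, with $M$ of order $N^{\gamma n/s}$. On each cube, $g$ is either zero or a rescaled copy of a fixed smooth bump, of height $\delta=a_0A^{-T}$. Elsewhere $g=0$. Here $a_0\le c_0$ is a small constant.

These functions have uniformly bounded smoothness constants, and Lipschitz constants at most $Ca_0$. By the first fact, we can select $g=0$ and at least $2^{M/8}$ others such that

$$\int_{\mathcal B}(g-g')^2\ge c\delta^2\qquad\text{whenever }g\ne g' \tag{21}$$

**Membership in the class.** Run one system from two initial states with the same inputs, and let $V_t=\max_iE|x_i(t)-x_i'(t)|^\kappa$. Then, for small $a_0$,

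$$E|x_1(t+1)-x_1'(t+1)|^\kappa\le(\rho A^\kappa+Ca_0^\kappa)V_t\le e^\lambda V_t$$

The other components are shifted, so $V_{t+1}\le e^\lambda V_t$. Since the outputs are bounded and $\kappa\le2$, (4) holds with $Ce^{\lambda k}$.

Let $s>1$. Given $x(t)$, $j(t)$ and the other input components, the density of $x_1(t+1)$ at $\zeta$ is

$$\phi(\zeta-A\Lambda(x_1))\qquad\text{or}\qquad\frac{\phi(w)}{1+\partial_wg},\quad\text{where }w+g=\zeta$$

For small $a_0$, the solution $w$ is a Lipschitz function of $(\zeta,x)$, and the denominator is $\alpha$-Hölder with values in $[1/2,3/2]$. Both densities therefore have the form (6) in $(\zeta,x)$, with uniform constants.

Now condition on the variables $j$, the other input components, and the values already shifted out of the state. The conditional density of $x(t)$ is a constant times a product of $\min(t,d)$ such factors, and again has the form (6). Thus $\nu_t$ is a mixture of these densities, and (5) holds. All selected systems belong to $\mathcal S(\kappa,\lambda)$, for an $L$ independent of $N$.

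**Separation.** Let $x^g$ denote the trajectory for $g$, and fix $(x(0),u(0))\in\mathcal B$. Consider the event that $j(t)=1$ and $x_1^0(t)\in Z$ for $t=1,\dots,T-1$. Since $x_1^0(1)\in J\subset Z$ and $w$ is uniform modulo one, its probability is at least $(\rho e^{-\eta})^T$.

On this event, every $x_1^g(t)$ stays within $A^T\delta\le c_0$ of $x_1^0(t)$, and so lies in the same affine piece of $\Lambda$. Hence

$$x_1^g(T)-x_1^0(T)=\pm A^{T-1}g(x(0),u(0))$$

with a sign that does not depend on $g$. The density of $(x(0),u(0))$ is bounded below on $\mathcal B$. By (21),

$$E|Q_T^g-Q_T^{g'}|^2\ge c(\rho e^{-\eta})^T\ge c'N^{-(\kappa\gamma-\lambda\tau+2\eta\tau)} \tag{22}$$

**Information.** Start $x^g$ and $x^0$ from the same state, with the same inputs. If $j(t)=0$, their first components differ by at most $\delta$ at time $t+1$. If $j(t)=1$, the difference is multiplied by at most $A$. So $v_t=E|x_1^g(t)-x_1^0(t)|^\kappa$ satisfies $v_{t+1}\le e^{\lambda-\eta}v_t+\delta^\kappa$, and

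$$E|x_1^g(t)-x_1^0(t)|^2\le Cv_t\le Ce^{\lambda t}\delta^\kappa,\qquad t\ge0 \tag{23}$$

The initial states and inputs have the same law for all $g$, and the noise is Gaussian. In case (a), (23) therefore gives

$$\mathrm{KL}(P_g,P_0)\le CNTe^{\lambda T}\delta^\kappa=N^{1+\lambda\tau-\kappa\gamma+o(1)}$$

In case (b), all observed state differences are at most $A^{o(\log N)}\delta$, so that $\mathrm{KL}(P_g,P_0)\le N^{1-2\gamma+o(1)}$.

In both cases $\gamma>\gamma_0$ makes the divergence $o(M)$. By the second fact, the right side of (22) bounds the min-max MSE from below, up to a constant. Its exponent tends to $(\kappa\gamma_0-\lambda\tau)_+$ as $\eta\to0$. This is (17) in case (a) and (18) in case (b). □

### 6.2 A single record

For systems that forget, the same exponent can be reached without knowing any state.

**Theorem 3.** *For estimating the steady-state output $y_\infty$ as a function of fresh past inputs, from a single record of length $N$, the optimal exponent over $\mathcal F(\kappa)$ is*

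$$\frac{\kappa s}{\kappa s+n} \tag{24}$$

*Remark 3.* The estimator in this proof is not computed in polynomial time. If experiments are available, and (5) holds when $s>1$, Theorem 1 gives (24) in polynomial time. One then uses the model on a sliding window of $T=\lceil L\log N\rceil$ inputs, with an initial state drawn from $\nu$. By (7), this adds only $O(1/N)$ to the order of the MSE.

*Proof.* Let $T=\lceil3L\log N\rceil$ and fix $\xi_0\in X$. Cut the record into consecutive blocks of $T$ inputs, and pair each block with the output that follows it.

Compare these data with ideal data in which every block starts at $\xi_0$. The true state at the start of a block is independent of the inputs in that block. By (7), the Kullback–Leibler divergence between the two data laws is at most $CNe^{-T/L}\le CN^{-2}$. By Pinsker's inequality, the MSE of a bounded estimator differs by at most $C/N$ between them. We may thus use the ideal data, which are i.i.d.

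Let $\mathcal G$ consist of all models that start at $\xi_0$, iterate $\Pi\circ P$ for $T$ steps, and apply a clipped output function. Here $P$ and the output function are chosen from $\mathcal P^d$ and $\mathcal P$ on each cell. Then $\log|\mathcal G|\le Cr^{-n}\log(1/r)$.

Let $x^*$ be the trajectory obtained with the approximation $P^*$ of $f$. By (2),

$$Q_T(\xi_0;u)-h(x^*(T))=\sum_{t=0}^{T-1}\Big[Q_{T-t-1}\big(f(x^*(t),u(t));\cdot\big)-Q_{T-t-1}\big(x^*(t+1);\cdot\big)\Big]$$

where the dots stand for the inputs after time $t$. By (7), each term has mean square at most $Cr^{\kappa s}$. Lemma 1, with $m=1$ and $c$ the whole space, shows that least squares over $\mathcal G$ has MSE at most

$$C\Big(T^2r^{\kappa s}+\frac{T\log(1/r)}{Nr^n}\Big)$$

Also $E|Q_T(\xi_0;u)-y_\infty|^2\le LN^{-3}$. Taking $r$ of order $N^{-1/(\kappa s+n)}$ proves the upper bound.

For the lower bound, use the systems (20) of case (a) with $\lambda=0$ and $\tau=1$, so that now $T=\lceil\log N\rceil$. After $d$ consecutive inputs with $j=0$ and $w\in J'$, the state consists of these values of $w$, whatever $g$ and the earlier state were. This event has a fixed positive probability, so (7) holds for large $L$.

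On the same event the state has a density bounded below on $(J')^d$. Placing the event just before the $T$ steps used in (22) gives the same separation for $y_\infty$. For a record started at the origin, (23) gives $\mathrm{KL}(P_g,P_0)\le CN\delta^\kappa=o(M)$. The conclusion follows as in Theorem 2. □

### 6.3 Why are the initial states used?

They are used for computational reasons. In the *noisy $k$-XOR problem*, there is an unknown $\theta\in\{\pm1\}^b$. One observes products $\theta_{i_1}\cdots\theta_{i_k}$ with known, uniformly random indices, each with its sign reversed with probability $1/4$.

It is commonly conjectured that polynomial-time methods need about $b^{k/2}$ observations to predict a new product; see Feldman et al. (2018) for lower bounds against statistical algorithms. The following reduction is in the spirit of Mossel and Roch (2006). Time is counted in real arithmetic operations and random draws, and includes evaluation of the model.

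**Proposition 1.** *Let $d=p=1$ and let $L$ be large. Suppose that a polynomial-time method has MSE $O(N^{-\beta})$ over $\mathcal F(2)$ from a single record, for some $\beta>0$. Then, for every fixed $k$ and large $b$, a new product can be predicted with probability $0.9$, in polynomial time, from $O(b^{2s^2/\beta})$ observations.*

*Remark 4.* The exponent does not depend on $k$, which contradicts the conjecture. For $s=1$ the contrast is complete. Known initial states leave the optimal exponent unchanged and make it attainable in polynomial time. Without them, under the conjecture, no positive exponent is attainable in polynomial time.

*Proof.* Let $u=1$ with probability $1/2$, and otherwise let $u=i/(2b)$ with $i$ uniform in $\{1,\dots,b\}$. Put

$$f(x,1)=0,\qquad f\big(x,i/(2b)\big)=x/4+b^{-s}(2+\theta_i)$$

Interpolation in $u$ by bumps and a fixed cutoff gives a contraction with a bounded smoothness constant.

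Starting from zero, the state is $b^{-s}\sum_{j<l}4^{-j}a_j$ with digits $a_j\in\{1,3\}$, where $l$ counts the inputs since the last reset $u=1$ or the start. Comparing the first differing digit shows that each state with $l=k$ is at least $4^{-k}b^{-s}$ from every other such state, of any length.

With $a=c(4^{-k}b^{-s})^s$, we can therefore choose $h$, as a sum of bumps, equal to $a\prod_j(a_j-2)$ when $l=k$ and to zero at all other such states. The system belongs to $\mathcal F(2)$ with $L$ independent of $b$ and $k$.

To generate a record, draw the reset times. Fill the first $k$ places of each sufficiently long run with the indices of a new observation, and draw all other indices at random. The outputs with $l\ne k$ are pure noise.

For $l=k$, let $Y$ be the observed sign and $\chi$ the true product, so that $EY=\chi/2$. Draw $y$ from the equal mixture $\bar\phi$ of $N(\pm a,\sigma^2)$. Let $v(y)$ be $2\tanh(ay/\sigma^2)$, clipped to $[-1,1]$. Keep $y$ with probability $(1+Yv(y))/2$, and otherwise reverse its sign. The result has density $\bar\phi(y)(1+\chi v(y)/2)$. This equals the $N(a\chi,\sigma^2)$ density except where clipping occurs, so the total variation error is $O(e^{-c/a^2})$ per output.

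Run the assumed method with $N=\lceil C_ka^{-2/\beta}\rceil$. The total error in generating the record then tends to zero. Evaluate the model on a random input history ending with a reset and the $k$ new indices. Such an ending has probability $2^{-k-1}$. By Markov's inequality, the model has the wrong sign with probability at most $C2^{k}N^{-\beta}/a^2+o(1)$, which is below $0.1$ for large $C_k$ and $b$. □

## 7 Examples of Dynamical Systems

### 7.1 A system without fading memory

**Example 1.** Consider

$$x(t+1)=\frac\pi2\sin x(t)+u(t) \tag{25}$$

with a scaled, noisy measurement of $x$, and $u=2\pi w$ where $w$ has the density (19). For zero input, both $\pi/2$ and $-\pi/2$ are stable equilibria. The system thus has no fading memory.

The difference $\delta_t$ between two trajectories obeys

$$\delta_{t+1}=\pi\sin(\delta_t/2)\cos(x(t)+\delta_t/2)$$

For $t\ge1$, the state $x(t)$ is uniform modulo $2\pi$ given $\delta_t$. Since $E|\cos x(t)|=2/\pi$, we get $E|\delta_{t+1}|\le E|\delta_t|$. By strict concavity, $E|\delta_t|^{1/2}$ decays exponentially. So (7) holds with $\kappa=1$. For uniform $\nu$, (5) also holds, because the later state densities are mixtures of translates of the input density.

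For the class with $\kappa=1$, $\lambda=0$ and $s=n=2$, backward local fitting has MSE $N^{-1/2}$, up to logarithms. No method based on one-step experiments has a worst-case exponent above $1/3$.

### 7.2 The forecast horizon of a chaotic system

**Example 2.** Let perturbations grow at most like $e^{\lambda_1k}$ in root mean square, with $\lambda_1>0$. Then $\kappa=2$ and $\lambda=2\lambda_1$. By Theorem 2, a polynomially small error at horizon $\tau\log N$ is possible exactly when

$$\tau<\frac{s}{n\lambda_1}$$

This is also the horizon given by the scaling law $N^{-s/n}e^{\lambda_1T}$ for iterated local approximation from *noise-free* data (Farmer and Sidorowich, 1988). With noisy one-step experiments, $\tau<s/((2s+n)\lambda_1)$ is necessary. For $s=n=2$, the attainable horizon is thus at least three times as long with backward local fitting.

## 8 Conclusions

The results can be summarized in two points:

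- Given experiments with known initial states, a simulation model can be found by a single sweep of small local fits. Neither stability nor observability is needed, and instability multiplies only the bias term of the error bound.
- The sweep attains the optimal exponent (17). Outside the classical case, optimal estimation of the one-step function does not give optimal simulation.

There are also limitations. The bounds determine exponents, not constants or logarithmic factors. The running time is polynomial only for fixed $s$, $d$ and $p$, its degree is large, and the method has not been tested numerically. For $s>1$, the excitation condition excludes singular state distributions. Theorem 1 then still applies with $s=1$, but it does not exploit the additional smoothness. Finally, the necessity of known initial states in Proposition 1 rests on a complexity conjecture, and it does not rule out efficient single-record methods for smaller classes.
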